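# How Much Succinctness Can Anomalies Constructively Provide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain and Sharma showed how to construct, from a limiting recursive function $h$ and a number $n$, a rich class of characteristic functions of finite sets on which each of the first $n$ permitted anomalies makes the learned programs $h$-more succinct. Their classes are presented as 1-extensions of r.e. classes of partial recursive functions. We show that a single class with such a presentation serves every $n$ and a factor that dominates all limiting recursive functions, with finitely many exceptional members for each $n$.

We also determine exactly how far their theorem extends to factors computed in the limit with an oracle $B$ that is recursive in the halting problem. Fix $n\ge1$. A class can be found algorithmically from each such factor iff $B$ is low₂. One class serves all these factors, with finitely many exceptions for each, iff $B$ is low₃. Each factor has some class iff $B$ is not high₂. In particular, some factor computed by two iterated limits has no class, as those authors suspected.

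## 1 Introduction

A learner reads more and more of the graph of a function and keeps proposing programs for it. It succeeds if its proposals settle on a program that is correct, or that errs on no more than a permitted number of arguments. Permitting such errors, called anomalies, enlarges the collection of learnable classes [BB75, CS83]. It can also shorten the final program when exact learning is easy.

Case, Jain and Sharma [CJS96] established this second effect for characteristic functions of finite sets. To exclude trivial examples they used *beefy* classes, in which every finite set is contained in a set of the class. A program $p$ is *$h$-more succinct* than $q$ if $h(p)<q$. A counting argument gives, for every total $h$ and every $n$, a beefy class on which each of the first $n$ anomalies gains the factor $h$. It gives no algorithmic description of the class.

Their main constructive result [CJS96, Theorem 18] supplies a description when $h$ is limiting recursive. From $h$ and $n$ they compute an r.e. set of programs, and the class is obtained by reading every divergent computation as the answer 1. We call classes of this form *presented*. They also showed that some $h$ computed by three iterated limits admits no presented class, and suspected that two limits suffice [CJS96, Theorem 17 and the remark after it].

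We show that presented classes reach beyond the limiting recursive factors. By Corollary 6, there are one presented beefy class and one function $H$, dominating every limiting recursive function, such that for each $n$ the first $n$ anomalies each gain the factor $H$ on all but finitely many members.

To find the boundary, we let the limiting procedure for $h$ consult an oracle $B$ recursive in the halting problem $K$. The choice $B=\emptyset$ gives one limit and $B=K$ gives two. Our main result, Theorem 8, says the following for each $n\ge1$.

- Presented classes can be computed from the factors exactly when $B$ is low₂.
- One presented class serves all the factors, with finitely many exceptions for each, exactly when $B$ is low₃.
- Every factor has some presented class exactly when $B$ is not high₂.

The theorem of [CJS96] is the case $B=\emptyset$ of the first item. The negative halves hold for all learning machines. Theorem 22 shows that the assumption $B\le_T K$ cannot be omitted.

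Degrees of unsolvability have been used to measure succinctness in other settings. Hay [Hay82] and Beigel and Gasarch [BG15] studied the degrees of functions that bound size differences between kinds of automata. Case and Royer [CR16] studied program size for correction grammars. We know of no later strengthening of the constructive theorem of [CJS96] itself.

The sets in [CJS96] are built with exactly $n$ moving markers. Ours have a finite number of marked elements that is not known in advance, and only the last $n$ gaps between them must be large. The difficulty is to stop adding elements at a moment when this is so.

Several ingredients are borrowed. The learning machines and the diagonalization by markers come from [CJS96]. We use Friedberg's maximization of states [Fri58], guessing from lowness in the manner of Robinson [Rob71], and Martin's domination theorem and the associated idea of permitting [Mar66]. Maximizing states over a low₂ set goes back to Lachlan [Lac68], and Cholak, Downey and Greenberg [CDG24] use a dominating function to certify computations in that setting.

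## 2 Notation

Unexplained recursion theory is in [Soa87]. $N$ is the set of natural numbers. The pairing function $\langle x,y\rangle$ is strictly increasing in each argument, so it is at least $\max(x,y)$. It is iterated to code tuples. For $F\subseteq N$, $\chi_F$ is its characteristic function and $F{\restriction}s=F\cap[0,s)$. The sequence $f(0),\dots,f(s-1)$ is written $f[s]$. The finite set $D_m$ is given by $m=\sum_{x\in D_m}2^x$, so $D_m\subseteq[0,m)$. We put $\max\emptyset=0$ and $\min\emptyset=\infty$.

$\varphi$ is an acceptable programming system and $W_i$ is the domain of $\varphi_i$. We write $\varphi_p=^k f$ if $\varphi_p$ and $f$ disagree on at most $k$ arguments, divergence counting as disagreement. Put
$$\mathrm{MinProg}^k(f)=\min\{p\mid \varphi_p=^k f\},\qquad \mathrm{MinProg}=\mathrm{MinProg}^0 .$$
$\mathrm{Fin}$ is the class of characteristic functions of finite sets. $\mathrm{Prog}$ is a fixed recursive function sending each finite set $D$ to a program for $\chi_D$.

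$\varphi^X_e$ is the partial function computed by program $e$ with oracle $X$, and $X'=\{x\mid\varphi^X_x(x){\downarrow}\}$. By convention, an oracle computation that halts within $s$ steps has its queries and its output below $s$. We write $K=\emptyset'$ and fix a recursive enumeration $(K_t)$ with $K_0=\emptyset$. A set $B\le_T K$ is *low₂* if $B''\le_T\emptyset''$, *low₃* if $B'''\le_T\emptyset'''$, and *high₂* if $\emptyset'''\le_T B''$.

A total function $h$ is *$B$-limiting recursive*, with index $i$, if $\varphi^B_i$ is total and $h(x)=\lim_s\varphi^B_i(\langle x,s\rangle)$. By the limit lemma these are the total $B'$-recursive functions, and the two kinds of index can be translated recursively into each other. When $B=\emptyset$ we say *limiting recursive*.

"Almost all" means all but finitely many. A function $g$ *dominates* $f$ if $g(x)>f(x)$ for almost all $x$.

## 3 Preliminaries

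**Definition 1** [Gol67, CS83]. A *machine* $\mathbf M$ is a recursive map from finite sequences to programs. It *$\mathbf{Ex}^k$-identifies* $f$ if $\mathbf M(f)=\lim_s\mathbf M(f[s])$ exists and $\varphi_{\mathbf M(f)}=^k f$.

We use the machines $\mathbf M_k$ of [CJS96]. On input $f[s]$, $\mathbf M_k$ deletes the $k$ largest elements of $\{x<s\mid f(x)\ne0\}$, or all of them if there are fewer, and applies $\mathrm{Prog}$ to the remainder. It $\mathbf{Ex}^k$-identifies every member of $\mathrm{Fin}$.

**Definition 2** (after [CJS96]).

(a) A class $\mathcal C\subseteq\mathrm{Fin}$ is *beefy* if each finite set is contained in some $E$ with $\chi_E\in\mathcal C$. It is *strongly beefy* if, for all disjoint finite $D$ and $\tilde D$, some such $E$ contains $D$ and misses $\tilde D$.

(b) The *1-extension* $\mathrm{ext}(j)$ agrees with $\varphi_j$ on its domain and is 1 elsewhere. The class $\{\mathrm{ext}(j)\mid j\in W_w\}$ is said to be *presented* by $w$.

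**Definition 3.** Let $h$ be total and $f\in\mathrm{Fin}$.

(a) $f$ is *$(h,n)$-succinct* if $\mathrm{MinProg}^k(f)>h(\mathbf M_{k+1}(f))$ for every $k<n$.

(b) $f$ is *$(h,n)$-compressible* if $\mathrm{MinProg}(f)>h(\mathrm{MinProg}^n(f))$.

Suppose $h$ is nondecreasing and $n\ge1$. If any machine $\mathbf{Ex}^n$-identifies $f$ by a program that is $h$-more succinct than every exact one, then $f$ is $(h,n)$-compressible. In particular (a) implies (b). Our positive results give (a), and our negative results exclude (b).

The result to be improved reads as follows.

**Theorem 4** [CJS96, Theorem 18]. *From $n\ge1$ and an index of a limiting recursive $h$, one can compute a presentation of a beefy class all of whose members are $(h,n)$-succinct.*

We shall need Martin's theorem in relativized form.

**Theorem 5** [Mar66]. *Let $X\le_T Y$. Some total $Y$-recursive function dominates all total $X$-recursive functions iff $X''\le_T Y'$.*

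## 4 Results

We begin with two consequences whose statements involve no oracle.

**Corollary 6.** *There are a presented, strongly beefy class $\mathcal C$ and a nondecreasing $H$ dominating every limiting recursive function such that, for each $n$, almost all members of $\mathcal C$ are $(H,n)$-succinct. For each $n$, some presented, strongly beefy subclass consists entirely of $(H,n)$-succinct functions.*

**Corollary 7.** *There is a nondecreasing $h$, given by two iterated limits of a recursive function, such that for every $n$ every presented beefy class has infinitely many members that are not $(h,n)$-compressible.*

The general result is this.

**Theorem 8.** *Let $B\le_T K$ and $n\ge1$.*

*(a) $B$ is low₂ iff some recursive function sends each index of a $B$-limiting recursive $h$ to a presentation of a beefy class all of whose members are $(h,n)$-succinct.*

*(b) $B$ is low₃ iff there is one presented beefy class such that, for each $B$-limiting recursive $h$, almost all its members are $(h,n)$-succinct.*

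*(c) $B$ is not high₂ iff, for each $B$-limiting recursive $h$, there is a presented beefy class all of whose members are $(h,n)$-succinct.*

*In each part the classes can be taken strongly beefy. The recursive function in (a) can take $n$ as a further input, and the class in (b) can be chosen independently of $n$.*

The hierarchy of low$_k$ degrees is strict already for r.e. sets [Soa87, Chapter VIII], so the three conditions on $B$ are successively strictly weaker. There are also low₂ r.e. sets $B$ with $B'\not\le_T K$. For these, (a) covers factors that no limiting recursive function dominates, such as the settling time of an enumeration of $B'$ relative to $K$.

The argument has four parts.

1. Section 4.1 reduces succinctness to a property of the last gaps of a finite set.
2. Section 4.2 constructs sets with this property (Propositions 14, 15 and 16).
3. Section 4.3 proves the converses (Propositions 18, 19 and 21).
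4. Section 4.4 treats oracles not recursive in $K$.

**In Sections 4.1–4.3, fix $B\le_T K$ and put $A=B'$.** Thus $A$ is r.e. in $K$ and $K\le_T A\le_T\emptyset''$. The factors under discussion are the total functions $\varphi^A_e$.

### 4.1 From wide gaps to succinctness

Our constructions use $K$ as an oracle, but stage $s$ may consult it only below $s$.

**Definition 9.** A function or predicate $Q(\vec x,s)$ is *prompt* if $Q(\vec x,s)=R(\vec x,\chi_K[s])$ for some total recursive $R$. An index of $R$ is called an index of $Q$. A *prompt family* is a sequence $(F_m)_{m\in N}$ of finite sets such that $\min F_m=m$ and "$s\in F_m$" is a prompt predicate of $(m,s)$.

The outcome of running a $K$-oracle program for $s$ steps is prompt. So is the state at stage $s$ of a construction whose stages are total recursive operations on the preceding state and on prompt data for that stage.

Fix a prompt increasing sequence of finite sets $A_s$ with union $A$. A *gap* is a pair $(a,b)$ with $a<b$. For $s\ge b$, this gap is *$e$-refuted at $s$* unless both of the following hold:

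- with oracle $A_b$, program $e$ halts within $b$ steps on every $x\le a$;
- none of these computations queries an element of $A_s-A_b$.

Refutation is prompt, and it persists once it occurs. Define
$$c_e(a)=\min\{b>a\mid (a,b)\text{ is never $e$-refuted}\}.$$

**Lemma 10.**

*(a) The gap $(a,b)$ is never $e$-refuted iff $c_e(a)\le b$. This relation is $A$-recursive, and $c_e$ is nondecreasing.*

*(b) If $\varphi^A_e$ is total, then $c_e$ is a total $A$-recursive function and $\varphi^A_e(a)<c_e(a)$ for all $a$. Otherwise $c_e(a)=\infty$ for almost all $a$.*

*(c) If $a<b<c_e(a)<\infty$, then $(a,b)$ is $e$-refuted at stage $c_e(a)$.*

*Proof.* The gap is never refuted exactly when the computations with oracle $A$ on all $x\le a$ halt within $b$ steps and all their positively answered queries lie in $A_b$. This condition is $A$-recursive, and it is preserved when $b$ increases or $a$ decreases. Parts (a) and (b) follow.

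For (c), put $t=c_e(a)$ and suppose $(a,b)$ is not refuted at $t$. Then its computations with oracle $A_b$ are also the computations with oracle $A_t$. They query nothing in $A_t-A_b$ and, by the choice of $t$, nothing in $A-A_t$. So $(a,b)$ is never refuted, contrary to $b<t$. ∎

**Definition 11.** A finite set $F$ is *$(e,n)$-wide* if it has at least $n+1$ elements and its largest elements $b_0>b_1>\dots>b_n$ satisfy $c_e(b_{k+1})\le b_k$ for all $k<n$. For $s\ge\max F$, it *looks $(e,n)$-wide at $s$* if it has at least $n+1$ elements and none of these $n$ gaps is $e$-refuted at $s$.

Being wide is $A$-recursive, and looking wide is prompt. A wide set always looks wide, and any other set fails to look wide from some stage on. For nonempty $F$ and $s>\max F$,
$$F\cup\{s\}\text{ is $(e,n+1)$-wide}\iff F\text{ is $(e,n)$-wide and }s\ge c_e(\max F).\tag{1}$$

The next lemma removes the oracle $K$. Promptness allows the same markers to serve every family. Consequently $e^*$ below is fixed before the family is chosen.

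**Lemma 12.** *There is a recursive map $e\mapsto e^*$ such that $\varphi^A_{e^*}$ is total whenever $\varphi^A_e$ is, and the following holds. From an index of a prompt family $(F_m)$ one can compute a recursive function $p$ such that, with $f_m=\mathrm{ext}(p(m))$:*

*(a) every tail $\{f_m\mid m\ge l\}$ is strongly beefy, and no function equals $f_m$ for infinitely many $m$;*

*(b) if $h=\varphi^A_e$ is total, $m\ge n$, and $F_m$ is $(e^*,n)$-wide, then $f_m$ is $(h,n)$-succinct.*

*Proof.* Column $i$ is the set $\{\langle i,t\rangle\mid t\in N\}$. It carries one marker, initially at $\langle i,0\rangle$. At stage $t\ge1$ this marker moves to $\langle i,t\rangle$ if at least one of the following occurs.

1. A number below $i$ enters $K$ at stage $t$.
2. We have $i>0$, and the marker of column $i-1$ moves at stage $t$.
3. Some program $r\le i$, charged at most $i$ times so far in column $i$, outputs 1 within $t$ steps on the marker's current position. Every such $r$ is then charged once in column $i$.

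This process is recursive. By induction on $i$, each marker reaches a final position $z_i=\langle i,t_i\rangle$, so $i\mapsto z_i$ is $K$-recursive. By rule 2 the $t_i$ are nondecreasing, so the $z_i$ are strictly increasing. By rule 1, $K_{t_i}{\restriction}i=K{\restriction}i$. Moreover,
$$r\le i\text{ and }\varphi_r(z_i)=1\ \Longrightarrow\ \varphi_r\text{ is 1 on at least $i+1$ other points of column }i.\tag{2}$$
Indeed, such an $r$ must have been charged $i+1$ times, or the marker would move again. Each charge occurred at a different position, which was then abandoned.

Let $e^*$ be an index with
$$\varphi^A_{e^*}(i)=\max\{\varphi^A_e(\mathrm{Prog}(D))\mid D\subseteq[0,z_i]\}.$$

Now let "$i\in F_m$" be given by the recursive predicate $R(m,\chi_K[i])$. Program $p(m)$ is as follows.

> **begin** {$p(m)$ on input $x=\langle i,t\rangle$}
>
> If $x<m$, output $\chi_{D_m}(x)$.
>
> Otherwise, if the marker of column $i$ is not at $x$ at the end of stage $t$, or if $R(m,\chi_{K_t}[i])$ is false, output 0.
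>
> Otherwise wait until that marker moves after stage $t$, and then output 0.
>
> **end**

This program diverges exactly at the $z_i$ with $i\in F_m$, all of which satisfy $z_i\ge i\ge m$. Hence $f_m=\chi_{E_m}$, where
$$E_m=D_m\cup\{z_i\mid i\in F_m\}.$$

(a) Given $l$ and disjoint finite $D,\tilde D$, choose $y\ge l$ above both sets and take $m$ with $D_m=D\cup\{y\}$. Then $m>y$ and $E_m{\restriction}m=D_m$. So $E_m$ contains $D$ and misses $\tilde D$. The second assertion holds because $\max E_m\ge m$.

(b) Let $b_0>\dots>b_n$ be the largest elements of $F_m$, and fix $k<n$. Deleting the $k+1$ largest elements of $E_m$ leaves a subset of $[0,z_{b_{k+1}}]$. Therefore
$$h(\mathbf M_{k+1}(f_m))\le\varphi^A_{e^*}(b_{k+1})<c_{e^*}(b_{k+1})\le b_k .$$

Consider any program $r\le b_k$. If it outputs 1 on none of $z_{b_0},\dots,z_{b_k}$, it makes at least $k+1$ errors on $f_m$. Otherwise (2) applies with some $i\in\{b_0,\dots,b_k\}$. Every point of column $i$ is at least $m$, so the column meets $E_m$ only in $z_i$. Thus $r$ makes at least $i+1>k$ errors. In both cases $\varphi_r\ne^k f_m$, so $\mathrm{MinProg}^k(f_m)>b_k$. ∎

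### 4.2 Constructing the classes

We would like to add an element to $F_m$ whenever its last gaps look too narrow. Doing so without restraint might make $F_m$ infinite. The next lemma rations the attempts.

A *valuation* consists of a recursive sequence of bounds $\ell_m$, together with numbers $\mathrm{val}_m(F)$ and $\mathrm{val}_{m,s}(F)$ in $[0,\ell_m]$, for nonempty finite $F$ and $s>\max F$, such that:

- **(V1)** $\mathrm{val}_{m,s}(F)$ is a prompt function of $(m,F,s)$. It is at least $\mathrm{val}_m(F)$, with equality for almost all $s$.
- **(V2)** $\mathrm{val}_m(F\cup\{s\})\le\mathrm{val}_m(F\cup\{t\})$ whenever $\max F<s\le t$.

**Lemma 13.** *Fix a total $g\le_T\emptyset''$. From indices for the bounds and the prompt approximation of a valuation, one can compute an index of a prompt family $(F_m)$ with the following property. For $1\le v\le\ell_m$ and $r\ge m$, put*
$$\Delta(m,v,r)=\min\{s>r\mid \mathrm{val}_m((F_m{\restriction}s)\cup\{s\})\ge v\}.$$
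*If $\Delta(m,v,r)\le g(r)$ for every $r\ge m$, then $\mathrm{val}_m(F_m)\ge v$.*

*Proof.* By the limit lemma, $g(r)=\lim_t g_0(r,t)$ for a total $K$-recursive $g_0$. Let $g(r,s)$ be $g_0(r,t)$ for the largest $t\le s$ whose computation halts within $s$ steps, and 0 if there is none. This is prompt and has limit $g(r)$.

Fix $m$, and call $1,\dots,\ell_m$ the *targets*. Put $m$ into $F_m$ and run the stages $s>m$.

> **begin** {Stage $s$}
>
> The *anchor* of a target $v$ is the last earlier stage at which a larger target acted, or $m$ if there is none.
>
> A target $v$ with anchor $r$ *acts* if $\mathrm{val}_{m,s}(F_m{\restriction}s)<v$ and $\max(F_m{\restriction}s)\le g(r,s)$.
>
> Put $s$ into $F_m$ iff some target acts.
>
> **end**

The construction is prompt. Each target acts only finitely often, by downward induction. Once the larger targets have stopped, the anchor of $v$ has a final value $r$, and eventually $g(r,s)=g(r)$. After that, an action at a stage beyond $g(r)$ prevents all further actions of $v$. Thus $F_m$ is finite.

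Suppose $v$ satisfies the hypothesis. Let $r$ be its final anchor and put $s_0=\Delta(m,v,r)\le g(r)$. No target larger than $v$ acts after stage $r$.

*Case 1: $F_m$ has an element $\ge s_0$.* Let $t$ be the least one. Then $F_m{\restriction}t=F_m{\restriction}s_0$, so (V2) gives $\mathrm{val}_m(F_m{\restriction}(t+1))\ge v$. By (V1), the next action after stage $t$ could only be taken by a target larger than $v$. Since $t>r$, there is no such action. Hence $F_m=F_m{\restriction}(t+1)$, and $\mathrm{val}_m(F_m)\ge v$.

*Case 2: $\max F_m<s_0$.* At all large stages $s$ we have $\max F_m\le g(r,s)$, yet $v$ does not act. So $\mathrm{val}_{m,s}(F_m)\ge v$ for all large $s$, and (V1) gives $\mathrm{val}_m(F_m)\ge v$. ∎

**Proposition 14.** *Suppose $A'\le_T\emptyset''$. From $e$ and $n$ one can compute a presentation of a strongly beefy class whose members are all $(\varphi^A_e,n)$-succinct, provided $\varphi^A_e$ is total.*

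*Proof.* The function
$$g(r)=\max\{\varphi^A_i(x)\mid i\le r,\ x\le\langle r,r,r,r\rangle,\ \varphi^A_i(x){\downarrow}\}$$
is recursive in $A'$, hence in $\emptyset''$.

Given $e$, let $\ell_m=m$ and let $\mathrm{val}_m(F)$ be the largest $v\le m$ for which $F$ is $(e,v)$-wide. Define $\mathrm{val}_{m,s}$ in the same way from looking wide at $s$. This is a valuation, with (V2) following from (1). Lemma 13 gives prompt families $(F^e_m)$, uniformly in $e$, and associated functions $\Delta^e$. Reading $\infty$ as divergence, the map $\langle e,m,v,r\rangle\mapsto\Delta^e(m,v,r)$ is partial $A$-recursive. Fix an index $i_0$ for it.

Let $\varphi^A_e$ be total and $m\ge\max(e,i_0)$. We claim that $F^e_m$ is $(e,m)$-wide. Otherwise $v=\mathrm{val}_m(F^e_m)+1$ is at most $m$. By (1), $F^e_m\cup\{s\}$ is $(e,v)$-wide for all large $s$. Hence $\Delta^e(m,v,r)$ is finite for every $r\ge m$. It is at most $g(r)$, since $i_0,e,m,v\le r$. Lemma 13 now gives $\mathrm{val}_m(F^e_m)\ge v$, a contradiction.

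Given $e$ and $n$, apply Lemma 12 to $(F^{e^*}_m)$ and take the tail $m\ge\max(e^*,i_0,n)$. ∎

To serve all factors with one class, we must handle all indices at once without knowing which are total.

**Proposition 15.** *Suppose $A''\le_T\emptyset'''$. There is a presented, strongly beefy class such that, for every total $h\le_T A$ and every $n\ge1$, almost all its members are $(h,n)$-succinct.*

*Proof.* By Theorem 5 with $X=A$ and $Y=\emptyset''$, some total $g\le_T\emptyset''$ dominates all total $A$-recursive functions.

Say that $F$ *meets* $q=\langle e,j\rangle$ if $F$ is $(e,j+1)$-wide. Call $q$ *genuine* if $\varphi^A_e$ is total. Put $\ell_m=2^{m+1}$ and
$$\mathrm{val}_m(F)=\sum\{2^{m-q}\mid q\le m,\ F\text{ meets }q\}.$$
Define $\mathrm{val}_{m,s}$ in the same way from looking wide at $s$. By (1) this is a valuation. Let $(F_m)$ be given by Lemma 13.

We prove by induction on genuine $q$ that $F_m$ meets $q$ for almost all $m$. By the induction hypothesis and Lemma 10(b), there is $m_0\ge q$ such that:

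- for $m\ge m_0$, $F_m$ meets every genuine $q'<q$;
- no finite subset of $[m_0,\infty)$ meets a non-genuine $q'<q$.

For $m\ge m_0$ put
$$v_m=\sum\{2^{m-q'}\mid q'\le q,\ q'\text{ genuine}\}.$$
As $q$ is fixed, $v_m$ is recursive in $m$. The weights of the numbers above $q$ add up to less than $2^{m-q}$. So for nonempty finite $F\subseteq[m,\infty)$,
$$\mathrm{val}_m(F)\ge v_m\iff F\text{ meets every genuine }q'\le q.\tag{3}$$

Let $m\ge m_0$ and let $\langle e,j\rangle\le q$ be genuine. Then $F_m$ is $(e,j)$-wide. This is trivial for $j=0$, and otherwise holds because $\langle e,j-1\rangle$ is genuine and less than $q$. By (1), $F_m\cup\{s\}$ meets $\langle e,j\rangle$ for all large $s$. By (3), $\Delta(m,v_m,r)$ is therefore finite for all $r\ge m$.

It follows that
$$r\mapsto\max\{\Delta(m,v_m,r)\mid m_0\le m\le r\}$$
is total and $A$-recursive. So it is below $g(r)$ for all $r$ from some $m_1$ on. For $m\ge\max(m_0,m_1)$, Lemma 13 gives $\mathrm{val}_m(F_m)\ge v_m$. By (3), $F_m$ meets $q$, which completes the induction.

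Apply Lemma 12 to $(F_m)$. If $h=\varphi^A_e$ is total, then $\langle e^*,n-1\rangle$ is genuine. Hence almost all $f_m$ are $(h,n)$-succinct. ∎

*Proof of Corollary 6.* Take $B=\emptyset$, and let $\mathcal C=\{f_m\mid m\in N\}$ be the class just constructed. Choose nondecreasing limiting recursive functions $h_0\le h_1\le\cdots$ such that each limiting recursive function is dominated by one of them. The set $X_i$ of members of $\mathcal C$ that are not $(h_i,i)$-succinct is finite, and $X_0=\emptyset$.

Choose $0=y_0<y_1<\cdots$ with $y_i>\mathbf M_{k+1}(f)$ for all $f\in X_i$ and $k<i$. Put $H(y)=h_i(y)$ for $y_i\le y<y_{i+1}$. Then $H$ is nondecreasing and dominates every limiting recursive function.

Let $f\in\mathcal C-X_n$ and $k<n$, and suppose $y=\mathbf M_{k+1}(f)$ lies in $[y_i,y_{i+1})$. If $i\le n$, then $H(y)\le h_n(y)<\mathrm{MinProg}^k(f)$. If $i>n$, then $f\notin X_i$ by the choice of $y_i$, so $H(y)=h_i(y)<\mathrm{MinProg}^k(f)$. Thus $f$ is $(H,n)$-succinct. By Lemma 12(a), a suitable tail is the required subclass. ∎

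When the class may depend on both $h$ and $n$, a weaker hypothesis suffices. We obtain the wide gaps one at a time, choosing a new waiting time for each.

**Proposition 16.** *Suppose $\emptyset'''\not\le_T A'$. For every total $h\le_T A$ and every $n$, there is a presented, strongly beefy class whose members are all $(h,n)$-succinct.*

*Proof.* Fix $e$ with $\varphi^A_e$ total and write $c=c_e$. We show by induction on $n$ that there is a prompt family of $(e,n)$-wide sets $F_m$ for which $m\mapsto\max F_m$ is $A$-recursive. As $e$ is arbitrary, the proposition then follows from Lemma 12, using the tail $m\ge n$.

For $n=0$ take $F_m=\{m\}$. Suppose $(G_r)$ is such a family for $n$. The function
$$d(x)=\max\{c(\max G_r)\mid r\le x\}$$
is total, nondecreasing and $A$-recursive. By Theorem 5 with $X=K$ and $Y=A$, there is a total $K$-recursive $\psi$ with
$$\psi(x)\ge d(d(x))\quad\text{for infinitely many }x.\tag{4}$$
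We may take $\psi$ nondecreasing. The set $F_m$ is built in rounds, the first of which begins at stage $m$.

> **begin** {Round beginning at stage $r$}
>
> Copy $G_r$ into $F_m$, stage by stage, until the first stage $s>r$ such that the $K$-computation of $\psi(r)$ halts within $s$ steps and $G_r{\restriction}s$ looks $(e,n)$-wide at $s$.
>
> Put $s$ into $F_m$. The *block* of this round is $L=(G_r{\restriction}s)\cup\{s\}$.
>
> Add nothing further until the first stage $t>s$, if any, at which $L$ does not look $(e,n+1)$-wide. Begin the next round at stage $t$.
>
> **end**

The construction is prompt. Each round produces a block, because $G_r$ is finite and $(e,n)$-wide. We claim that if consecutive rounds begin at $r$ and $t$, then
$$\psi(r)<t\le d(r).\tag{5}$$

The first inequality follows from $\psi(r)<s$. For the second, let $(a,b)$ be one of the last $n+1$ gaps of $L$ that is refuted at $t$. Then $a\in G_r$ and $b<c(a)$. By Lemma 10(c), the gap is refuted from stage $c(a)$ on. Also $s<c(a)$: either $b=s$, or the gap is one of the last $n$ gaps of $G_r{\restriction}s$ and was not yet refuted at $s$. The minimality of $t$ now gives $t\le c(a)\le d(r)$.

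Suppose there were infinitely many rounds, beginning at $r_0<r_1<\cdots$. For $r_j\le x<r_{j+1}$, (5) would give
$$\psi(x)\le\psi(r_{j+1})<r_{j+2}\le d(d(r_j))\le d(d(x)),$$
contrary to (4). So there is a last round. Its block is $(e,n+1)$-wide and is a final segment of $F_m$. Finally, $A$ computes $\max F_m$ by following the rounds until it finds an $(e,n+1)$-wide block. ∎

### 4.3 The conditions on the oracle are necessary

In this section we use only nondecreasing factors and only compressibility. The converses therefore do not depend on the choice of learning machines.

Let $\mu(j,n,s)$ be the least program that disagrees with $\mathrm{ext}(j)$ on at most $n$ arguments in $[0,s]$.

**Lemma 17.**

*(a) $\mu$ is $K$-recursive and nondecreasing in $s$, with supremum $\mathrm{MinProg}^n(\mathrm{ext}(j))$. Hence "$\mathrm{MinProg}^n(\mathrm{ext}(j))\ge y$" is r.e. in $K$. When this supremum is finite, $\mathrm{MinProg}(\mathrm{ext}(j))$ is finite too, and $\emptyset''$ computes both from $j$ and $n$.*

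*(b) If $w$ presents a beefy class, then from $n$ and $y$ the oracle $K$ can find $j\in W_w$ with $\mathrm{MinProg}^n(\mathrm{ext}(j))\ge y$.*

*Proof.* (a) $K$ computes $\mathrm{ext}(j)$ and decides whether a given program agrees with it at a given argument. A program is eventually excluded exactly when it makes more than $n$ errors. The oracle $\emptyset''$ decides relations that are r.e. in $K$. Finally, a total function computed with finitely many errors is recursive.

(b) If $\varphi_p=^n\chi_E$ with $E$ finite, then $\varphi_p^{-1}(1)$ is finite and $\mathrm{card}(E)\le\mathrm{card}(\varphi_p^{-1}(1))+n$. A beefy class contains sets of unbounded size, so $\mathrm{MinProg}^n$ is unbounded on it. Now search, using (a). ∎

**Proposition 18.** *Fix $n$. Suppose $w$ is recursive and, whenever $\varphi^A_e$ is total and nondecreasing, $w(e)$ presents a beefy class of $(\varphi^A_e,n)$-compressible functions. Then $A'\le_T\emptyset''$.*

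*Proof.* By the recursion theorem with parameters, we can compute from $x$ an index $e$ such that $\varphi^A_e(y)$ is the least $s$ satisfying one of the following:

1. $\varphi^A_x(x)$ halts within $s$ steps;
2. an element of $W_{w(e)}$ is enumerated within $s$ steps, and the first such element $j$ has $\mu(j,n,s)>y$.

If $\varphi^A_e$ is total, it is nondecreasing. If $x\in A'$, it is total. We decide whether $x\in A'$ with oracle $\emptyset''$.

If $W_{w(e)}$ is empty, then $\varphi^A_e$ is not total, so $x\notin A'$. Otherwise let $j$ be its first element and put $f=\mathrm{ext}(j)$. The number $y=\mathrm{MinProg}^n(f)$ is finite. If it were not, condition 2 would make $\varphi^A_e$ total, and the hypothesis would give $f\in\mathrm{Fin}$, a contradiction. So $\emptyset''$ computes $\mathrm{MinProg}(f)$.

Condition 2 never holds for this $y$. If $x\in A'$, then $\varphi^A_e(y)$ is therefore the halting time of $\varphi^A_x(x)$, and compressibility makes it less than $\mathrm{MinProg}(f)$. It remains to run $\varphi^A_x(x)$ for $\mathrm{MinProg}(f)$ steps, which $\emptyset''$ can do. ∎

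**Proposition 19.** *Fix $n$. Suppose one presented beefy class has, for each total nondecreasing $h\le_T A$, almost all its members $(h,n)$-compressible. Then $A''\le_T\emptyset'''$.*

*Proof.* Use Lemma 17(b) to select, for each $y$, a member $f_y$ with $\mathrm{MinProg}^n(f_y)\ge y$. The function $G(y)=\mathrm{MinProg}(f_y)$ is total and $\emptyset''$-recursive.

Let $h\le_T A$ be total and nondecreasing. For large $y$, $f_y$ is not among the finitely many exceptions for $h$, so
$$G(y)>h(\mathrm{MinProg}^n(f_y))\ge h(y).$$
Every total $A$-recursive function lies below a nondecreasing one, so $G$ dominates them all. Apply Theorem 5. ∎

For the last converse we need a short list of guesses containing an exact program. It comes from a variant of identification by enumeration [Gol67].

**Lemma 20.** *Uniformly in $j$ and $n$, the oracle $K$ enumerates a set $V$ with the following property. If $f=\mathrm{ext}(j)\in\mathrm{Fin}$, then $V$ contains a program for $f$, and*
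$$\mathrm{card}(V)\le(n+1)(\mathrm{MinProg}^n(f)+1).$$

*Proof.* Let $E=\{x\mid f(x)=1\}$. At stage $s$, ask $K$ whether program $\mu(j,n,s)$ outputs 1 on some argument greater than $s$. If it does not, enumerate $\mathrm{Prog}(E\cap[0,s])$ and say that this program *contributes* at $s$.

Suppose $f\in\mathrm{Fin}$. For large $s$ we have $\mu(j,n,s)=\mathrm{MinProg}^n(f)$, and this program outputs 1 only finitely often. So $\mathrm{Prog}(E)\in V$.

Only programs $p\le\mathrm{MinProg}^n(f)$ contribute. Suppose $p$ first contributes at $s_0$ and contributes again at $s$. It errs on every element of $E\cap(s_0,s]$, so there are at most $n$ such elements. Hence $p$ contributes at most $n+1$ different numbers. ∎

**Proposition 21.** *Suppose $\emptyset'''\le_T A'$. There is a total nondecreasing $h\le_T A$ such that, for every $n$, every presented beefy class has infinitely many members that are not $(h,n)$-compressible.*

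*Proof.* By Theorem 5, some total $\varphi^A_e$ dominates all total $K$-recursive functions. So does $c=c_e$. Writing $c^{(i)}$ for the $i$-th iterate, put
$$h(y)=c^{((y+1)^2)}(y).$$
This is $A$-recursive. It is nondecreasing, because $c$ is nondecreasing and $c(a)>a$.

Suppose almost all members of some presented beefy class are $(h,n)$-compressible. Choose $k_0\ge n$ greater than $\mathrm{MinProg}^n$ of every exception. For $k\ge k_0$, use Lemma 17(b) to select a member $f_k$ with $y_k=\mathrm{MinProg}^n(f_k)\ge k$. Let $v_{k,0},v_{k,1},\dots$ be the finite list enumerated for $f_k$ by Lemma 20, without repetitions. It has at most $(y_k+1)^2$ entries. One of them is at least $\mathrm{MinProg}(f_k)$, and hence exceeds $h(y_k)$.

Starting from $r_{k,0}=k$, define for as long as possible
$$b_{k,i}=\max(v_{k,i},\,r_{k,i}+1),$$
$$r_{k,i+1}=\text{the first stage at which $(r_{k,i},b_{k,i})$ is $e$-refuted}.$$

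We claim that $v_{k,i}$ exists whenever $r_{k,i}$ does. This is clear for $i=0$. Suppose $r_{k,i+1}$ exists. For each $u\le i$, Lemma 10(c) gives
$$v_{k,u}\le b_{k,u}\le r_{k,u+1}\le c(r_{k,u}).$$
Since $u+1\le(y_k+1)^2$ and $k\le y_k$, it follows that $v_{k,u}\le c^{(u+1)}(k)\le h(y_k)$. So an entry exceeding $h(y_k)$ is still to come, and $v_{k,i+1}$ exists.

Now put
$$\psi(t)=\max\{b_{k,i}\mid k_0\le k\le t,\ r_{k,i}\text{ exists and is}\le t\}.$$
This function is total and $K$-recursive. Indeed, having found $r_{k,i}\le t$, we wait for $v_{k,i}$, which arrives by the claim. We then test whether $(r_{k,i},b_{k,i})$ is refuted at some stage $\le t$. The $r_{k,i}$ increase strictly with $i$, so this procedure ends.

For each $k\ge k_0$ the list is finite, so there is a last $i$ for which $r=r_{k,i}$ exists. The gap $(r,b_{k,i})$ is never refuted. Hence $c(r)\le b_{k,i}\le\psi(r)$, with $r\ge k$. Thus $c$ does not dominate $\psi$, a contradiction. ∎

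Since $A'=B''$ and $A''=B'''$, Propositions 14 and 18 prove Theorem 8(a), Propositions 15 and 19 prove (b), and Propositions 16 and 21 prove (c).

Corollary 7 is Proposition 21 with $B=K$, because every total $\emptyset''$-recursive function is an iterated double limit of a recursive function.

### 4.4 Oracles not recursive in the halting problem

The constructions above used that $B'$ is r.e. in $K$, so that a refuted gap stays refuted. Without the assumption $B\le_T K$, even the strongest of the three jump conditions fails to give the weakest of the three conclusions.

**Theorem 22.** *There are a set $B$ with $B''\equiv_T\emptyset''$ and a nondecreasing $B$-limiting recursive $h$ such that, for every $n$, every presented beefy class has infinitely many members that are not $(h,n)$-compressible.*

*Proof.* With oracle $\emptyset''$ we build $h$ as the union of finite nondecreasing sequences $\sigma$. We keep a finite list of *pending* pairs $(f,n)$, each $f$ being given as $\mathrm{ext}(j)$. Every pending pair satisfies $\mathrm{MinProg}^n(f)\ge|\sigma|$. Initially $\sigma$ and the list are empty.

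> **begin** {Stage $x=\langle w,n,l\rangle$}
>
> 1. If some $j\in W_w$ has $\mathrm{MinProg}^n(\mathrm{ext}(j))\ge|\sigma|$, make one such pair $(\mathrm{ext}(j),n)$ pending.
> 2. Ask whether there is a finite nondecreasing proper extension $\tau$ of $\sigma$ such that program $x$ halts on input $x$ with oracle $\tau\oplus K$, consulting $\tau$ only on its domain. If so, choose such a $\tau$. If not, choose any finite nondecreasing proper extension $\tau$.
> 3. If every pending $(f,k)$ has $\mathrm{MinProg}^k(f)\ge|\tau|$, replace $\sigma$ by $\tau$ and end the stage.
> 4. Otherwise remove all pending $(f,k)$ with $\mathrm{MinProg}^k(f)<|\tau|$. Append to $\sigma$ one number that is at least all its entries and at least $\mathrm{MinProg}(f)$ for each removed pair. Return to step 2.
>
> **end**

The questions in steps 1 and 2 are r.e. in $K$. Together with Lemma 17(a), this shows that $\emptyset''$ can carry out every step. Step 4 shortens the list, so each stage ends. It also preserves the condition on pending pairs, since $|\tau|\ge|\sigma|+1$. The last answer in step 2 of stage $x$ decides whether $x\in(h\oplus K)'$. Hence $(h\oplus K)'\le_T\emptyset''$.

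Suppose $(f,k)$ is removed when $\sigma$ has length $a$. Then $a\le\mathrm{MinProg}^k(f)$, so
$$\mathrm{MinProg}(f)\le h(a)\le h(\mathrm{MinProg}^k(f)).$$
Thus $f$ is not $(h,k)$-compressible.

If $w$ presents a beefy class, then by Lemma 17(b) each stage $\langle w,n,l\rangle$ makes a pair $(f,n)$ pending, with $f$ in the class. That pair is eventually removed, since $\mathrm{MinProg}^n(f)$ is finite and $|\sigma|$ tends to infinity. As $l$ varies, these functions have unbounded $\mathrm{MinProg}^n$, so there are infinitely many of them.

Finally, by Friedberg's jump inversion theorem [Fri57], every degree above that of $K$ is the jump of some degree. Choose $B$ with $B'\equiv_T h\oplus K$. Then $h$ is $B$-limiting recursive and $B''\equiv_T\emptyset''$. ∎
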